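# The Utility Cost of Efficient Fair Ranking with Noisy Protected Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When protected attributes are noisy, a ranking can respect a top-$k$ group quota $U$ only up to an error of order $\sqrt U$. Mehrotra and Vishnoi (NeurIPS 2022) give an integer program that meets such relaxed quotas without losing utility. Their polynomial-time algorithm, however, gives up a fraction of the optimum and a further $\widetilde O(\sqrt n)$. We determine how much an efficient algorithm must give up. Consider $n$ positions, $p$ groups, utilities in $[0,1]$, and a tolerance of order $\lambda\sqrt U$. Over a wide range of these parameters, the optimal loss under equal representation is $\Theta(\sqrt{np}/\lambda)$, unless $\mathbf{NP}\subseteq\mathbf{BPP}$. The lower bound already holds for two disjoint groups and 0/1 utilities. The matching algorithm allows overlapping groups and has no multiplicative loss. For arbitrary quotas and moderately many groups, the optimal loss is larger: $\Theta(\sqrt{np\log p}/\lambda)$.

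## 1 Introduction

A ranking algorithm receives $m$ items and fills $n$ positions with them, earning a utility for each item-position pair that it uses. Maximizing utility alone can fill the leading positions with members of one social group. A common remedy is to allow at most $U_{k\ell}$ members of group $\ell$ among the first $k$ positions [CSV18].

Enforcing these quotas requires knowing who belongs to which group. This information is often inferred or deliberately randomized, and errors in it can defeat a fair-ranking algorithm [GDW21]. Mehrotra and Vishnoi [MV22] therefore assume that only the probabilities of membership are known. They show that violations of order $\sqrt{U_{k\ell}}$ are then unavoidable. They also give an integer program that attains this order up to logarithmic factors, with utility no smaller than that of any ranking meeting a slightly stricter requirement.

Their efficient algorithm has a weaker guarantee. For a parameter $d>2$, it permits violations about $d$ times larger and obtains utility

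$$\left(1-\tfrac1d\right)V-\widetilde O\big(\sqrt{dn}\big),\tag{1}$$

where $V$ is the benchmark utility [MV22, Theorem 4.3]. The hardness results in [MV22] concern exact feasibility and exact optimality, so they do not apply to an algorithm that has this extra room. They leave open whether any of the loss in (1) is necessary.

**Our Contributions.** We find the optimal polynomial-time loss up to absolute constants. Let the tolerance be of order $\lambda\sqrt U$. The guarantee (1) corresponds to $\lambda=12d\log(2np/\delta)$, where $\delta$ is the failure probability.

Our main result is that, under equal representation, it is $\mathbf{NP}$-hard to lose less than $c\sqrt{np}/\lambda$ (Theorem 4.1). In particular, with two groups and constant $d$ and $\delta$, the total loss cannot be brought below order $\sqrt n/\log n$. We match this bound with an algorithm for all proportional quotas (Theorem 4.2). For arbitrary quotas, the algorithm's leading term grows by a factor of $\sqrt{\log p}$, and we show that this factor is also necessary (Theorem 4.3).

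Thus, for a fixed number of groups, the factor $1-\frac1d$ in (1) can be removed and $\sqrt{dn}$ can be replaced by $\sqrt n/\lambda$. No further improvement is possible.

The hard instances use utilities that are not monotone in the position. We show that this is essential: for position-monotone utilities, such as DCG, a loss of $O(\log np)$ is achievable (Theorem 7.1).

## 2 Related Work

**Fair Ranking.** Celis, Straszak, and Vishnoi [CSV18] solve the noiseless problem for disjoint groups and monotone Monge utilities. Their hardness results use many overlapping groups. Mehrotra and Celis [MC21] study noisy attributes in subset selection. We know of no earlier lower bound on the utility loss at the tolerances of [MV22].

**Matchings with Side Constraints.** Rounding a fractional assignment by cutting long alternating cycles goes back to Arora, Frieze, and Kaplan [AFK02]. Chekuri, Vondrák, and Zenklusen [CVZ11], on whose work (1) rests, and Bansal [Ban19] obtain concentration by discarding a fraction of the matching. Grandoni, Ravi, Singh, and Zenklusen [GRSZ14] meet a fixed number $k$ of budgets with additive loss $O(k^2)$. Recent improvements to $O(k)$ are reported in [BKV26].

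Closest to our algorithm, Balasubramanian, Kalyanasundaram, and Velauthapillai [BKV26] lose logarithmic weight from each of arbitrarily many disjoint color classes. For noiseless equal representation, coloring edges by group and block of positions in their theorem gives a partial matching that misses $\widetilde O(\sqrt{np}/\lambda)$ positions. Theorem 4.2(a) has no logarithmic factor, fills every position, and allows arbitrary utilities and noisy, overlapping groups.

**Discrepancy.** We use the rounding theorems of Lovett and Meka [LM15] and Bansal [Ban19]. We also borrow four ideas:

- rounding one binary digit at a time [LSV86];
- dyadic partial coloring for families of prefixes [SST];
- subdividing the intervals that remain fractional, from Alon and Graur's necklace-splitting algorithm [AG21];
- amplifying a hardness gap with Hadamard matrices [CNN11].

## 3 Model of Fair Ranking with Noisy Attributes

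**Ranking Problem.** There are $m\ge n$ items and a utility matrix $W\in[0,1]^{m\times n}$. A ranking $R$ places distinct items in the $n$ positions. We identify it with its 0/1 assignment matrix, so that its utility is $\langle R,W\rangle$. A *fractional ranking* is a convex combination of rankings.

**Quotas.** There are $p\ge2$ groups and integer quotas $U_{k\ell}\ge1$. The quotas are *proportional* if $U_{k\ell}=\lceil\alpha_\ell k\rceil$ for some $\alpha_\ell\in(0,1]$. *Equal representation* is the case $\alpha_\ell=1/p$.

**Definition 3.1 (Noise Model).** Item $i$ belongs to group $\ell$ with a known probability $P_{i\ell}$. Memberships of different items are independent. An instance has *$\rho$-reliable labels* if its groups are disjoint and each item has a label in $[p]$ such that
$$P_{i\ell}=\rho\cdot\mathbf 1[i\text{ has label }\ell]+(1-\rho)/p.$$

Such labels arise from randomized response under a uniform prior. The case $\rho=1$ is noiseless.

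Fix $\delta\in(0,\frac12]$. Logarithms are natural, and we write $g=\log(2np)$ and $\Gamma=\log(2np/\delta)$. Note that $g>1$ and $\Gamma>2$.

**Definition 3.2 ($\lambda$-Fair Ranking).** Let $\varepsilon_k=\lambda\max_\ell U_{k\ell}^{-1/2}$. A ranking is *$\lambda$-fair* if, with probability at least $1-\delta$, for all $k$ and $\ell$ its first $k$ positions contain at most $U_{k\ell}(1+\varepsilon_k)$ members of group $\ell$. We write $\mathrm{OPT}_\lambda$ for the largest utility of a $\lambda$-fair ranking.

The $(d\gamma,\delta)$-constraint of [MV22] is exactly $12d\Gamma$-fairness. We often use that $\varepsilon_k\le\lambda$ and $\varepsilon_kU_{k\ell}\ge\lambda\sqrt{U_{k\ell}}$.

**Problem 3.3 (Efficient Fair Ranking).** In polynomial time, find an $O(\lambda)$-fair ranking $R$ whose *loss* $\mathrm{OPT}_\lambda-\langle R,W\rangle$ is as small as possible.

For a nonnegative matrix $X$, define the expected counts
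$$N_{k\ell}(X)=\sum_i\sum_{j\le k}P_{i\ell}X_{ij}.$$
As in [MV22], fairness is governed by these counts.

**Lemma 3.4.** *Let $R$ be a ranking and let $\lambda,a\ge1$.*

*(a) If $R$ is $\lambda$-fair, then $N_{k\ell}(R)\le U_{k\ell}(1+4\varepsilon_k)$ for all $k,\ell$.*

*(b) If $\lambda\ge\Gamma$ and $N_{k\ell}(R)\le U_{k\ell}(1+a\varepsilon_k)$ for all $k,\ell$, then $R$ is $4a\lambda$-fair.*

*(c) If $N_{k\ell}(R)\le U_{k\ell}$ for all $k,\ell$, then $R$ is $2\Gamma$-fair.*

*Proof.* We drop the subscripts. The true count $Z$ has mean $N$ and variance at most $N$.

For (a), put $u=U(1+\varepsilon)$. Since $\Pr[Z\le u]\ge\frac12$, Cantelli's inequality gives $N-u\le\sqrt N$. Hence $N\le u+\sqrt u+1\le U+4\varepsilon U$.

By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every count satisfies $Z\le N+\sqrt{2N\Gamma}+\Gamma$. This gives (c). In (b) we have $N\le2a\lambda U$, so the last two terms sum to at most $3a\varepsilon U$. ∎

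### 3.1 Challenges in Solving Problem 3.3

A reduction must make an inconsistent truth assignment visible to quotas that tolerate large errors. We encode each variable by two long alternating paths. Using both of its truth values either breaks a path, which costs one unit of utility, or produces a long run of items from one group. For two groups the paths need length about $\lambda\sqrt n$, which leaves room for $\sqrt n/\lambda$ variables.

An algorithm faces the same paths and pays about one unit for each cut. Rounding the pieces independently only permits pieces of length about $\lambda^2$. We use much longer pieces and round them by partial coloring. Iterating partial coloring normally costs a logarithmic factor. We avoid it by halving the undecided pieces after each round, so that both the errors and the numbers of new cuts decrease geometrically.

## 4 Theoretical Results

In the lower bounds, $p\ge2$, $\lambda\ge1$, and $\rho\in(0,1]$ are functions of $n$ computable in time $\mathrm{poly}(n)$. The stated conditions are required for all large $n$, and $\beta>0$ is an arbitrary constant.

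**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Suppose $p\lambda^2\le c\rho^2n$ and $\rho\sqrt{np}/\lambda\ge n^\beta$. For instances with $m=n$, 0/1 utilities, equal representation, and $\rho$-reliable labels, it is $\mathbf{NP}$-hard to distinguish between these cases:*

- *(Yes) Some ranking $R$ has utility $n$ and satisfies $N_{k\ell}(R)\le U_{k\ell}$ for all $k,\ell$.*
- *(No) Every $\lambda$-fair ranking has utility at most $n-c\rho\sqrt{np}/\lambda$.*

The ranking in the Yes case is $2\Gamma$-fair, so it qualifies for the benchmark in (1). If $\rho=1$, it meets every quota exactly.

For $p=2$ and $\rho=1$, the theorem excludes lossless algorithms even at $\lambda=n^{1/2-\beta}$, where the last quota may be exceeded by order $n^{1-\beta}$. At the other extreme, $p=\Theta(n/\lambda^2)$, the loss is an $\Omega(1/\lambda^2)$ fraction of the optimum. So a guarantee like (1), which depends only logarithmically on $p$, must lose an $\widetilde\Omega(1/d^2)$ fraction.

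**A Matching Algorithm.** The next result shows that Theorem 4.1 is tight.

**Theorem 4.2.** *There is a randomized algorithm, running in expected polynomial time, with the following guarantee. Given $\lambda\ge\Gamma$ and any instance that has a $\lambda$-fair ranking, it outputs an $O(\lambda)$-fair ranking with loss*

*(a) $O(\sqrt{np}/\lambda)$, if the quotas are proportional and $\alpha_\ell n\ge\lambda^2$ for all $\ell$;*

*(b) $O(\sqrt{np\log p}/\lambda+p\log\lambda)$, for arbitrary quotas.*

*All implied constants are absolute.*

The condition in (a) says that the tolerance at the last position does not exceed the quota itself. The dependence on $\rho$ in Theorem 4.1 is also optimal (Remark 5.6).

**Lower Bound for Arbitrary Quotas.** The extra factor in (b) cannot be removed.

**Theorem 4.3.** *There is an absolute constant $c>0$ with the following property. Suppose $p\log_2p\le\min\{\lambda^2,\ cn/\lambda^2\}$ and $\sqrt{np}/\lambda\ge n^\beta$. For instances with 0/1 matrices $W$ and $P$, it is $\mathbf{NP}$-hard to distinguish between these cases:*

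- *(Yes) Some ranking has utility $n$ and meets every quota exactly.*
- *(No) Every $\lambda$-fair ranking has utility at most $n-c\sqrt{np\log p}/\lambda$.*

In this range, the theorem matches Theorem 4.2(b) whenever $\lambda\ge\Gamma$ and $p\lambda^2\log^2\lambda\le n$. This includes every fixed $p$ with $\Gamma\le\lambda\le n^{1/2-\beta}$.

## 5 Proofs of Main Theoretical Results

### 5.1 Proof of Theorem 4.1

We reduce from a standard form of gap satisfiability. A *formula* here has $v$ variables and at most $v$ clauses. Each clause has two or three literals, and each literal occurs at most twice.

**Fact 5.1.** *For some constant $\kappa\in(0,1)$, it is $\mathbf{NP}$-hard to distinguish satisfiable formulas from* far *formulas, in which every assignment violates at least $\kappa v$ clauses. The hard formulas can be padded to any larger number of variables.*

*Proof.* By [Fei98, Proposition 2.1.2], there is $\kappa_0>0$ for which the following is $\mathbf{NP}$-hard. Given a 3CNF with $M$ clauses and five occurrences per variable, decide whether it is satisfiable or every assignment violates at least $\kappa_0M$ clauses.

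Give each occurrence its own variable, and link the five copies of each old variable by a cycle of implications. This yields $3M$ variables and $4M$ clauses. Add $M$ unused variables. An assignment violating $z$ new clauses yields one violating at most $5z$ old clauses. Padding by disjoint copies and unused variables at most halves the gap, so $\kappa=\kappa_0/40$ works. ∎

**The Board.** Take a formula with $v=hE$ variables, and integers $T\ge1$ and $Q\ge(2T+12)E$. Its *board* consists of $Q$ consecutive *rows* of $2h$ positions each. It has $Q$ items with each label $(t,\pm)$, where $t\in[h]$. We call $t$ the *lane* of the item and $\pm$ its *sign*.

Each position *accepts* some items. An accepted item gives utility 1. Any other item gives utility 0 and makes the position *bad*. There are three kinds of positions.

1. *Wire positions.* The first $2TE$ rows form $E$ *epochs* of $2T$ consecutive rows. In each of these rows, every lane owns two positions. Index the rows of an epoch by $1,\dots,2T$ so that the odd indices go to its first half.

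   Give each variable its own lane-epoch pair. The variable's *wire* consists of the corresponding $4T$ positions and two *paths* of items from that lane, $u_0,\dots,u_{2T}$ and $u'_0,\dots,u'_{2T}$. Item $u_i$ has sign $(-1)^i$, and $u_i'$ has the opposite sign. In the row indexed $i$, one of the two positions accepts $\{u_{i-1},u_i\}$ and the other accepts $\{u'_{i-1},u'_i\}$. The wires use $(2T+1)E\le Q$ items of each label.

2. *Clause positions.* Call $u_0,u_0'$ the *positive ends* of the wire and $u_{2T},u_{2T}'$ its *negative ends*. Assign each occurrence of the variable its own end of the same polarity. Each clause has one position, which accepts the ends assigned to its literals.

   Put these positions in the next $12E$ rows, so that clauses in the same row involve disjoint sets of lanes. A greedy placement succeeds because a clause shares a lane with fewer than $3\cdot4E$ others.

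3. *Free positions.* Every remaining position accepts all items of the board.

A wire is *one-sided* if its $2T$ positions in the first half of its epoch hold accepted items that all have the same label.

**Proposition 5.2.** *(a) If the formula is satisfiable, the board can be filled so that no position is bad and each row contains each label once.*

*(b) Suppose the formula is far. Fill the board with distinct items, possibly including outside items, which it does not accept. If there are $L$ bad positions and $\sigma$ one-sided wires, then $L+\sigma\ge\kappa v/2$.*

*Proof.* (a) Fix a satisfying assignment. For a true variable, put $u_i,u_i'$ in the row indexed $i$, which leaves the positive ends unused. For a false variable, put $u_{i-1},u_{i-1}'$ there, which leaves the negative ends unused. Each wire row then contains each label once.

Give each clause the end of one of its true literals. No label repeats within a clause row. As there are $Q$ items of each label, the remaining items complete all rows.

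(b) Set a variable to true exactly when one of its positive ends is in a clause position. Call the variable *torn* if both a positive and a negative end are in clause positions. The position of a violated clause is either bad or holds a negative end of a torn variable. Each torn variable accounts for at most two such clauses. It therefore suffices to show that a torn wire with no bad position is one-sided, for then $\kappa v\le2L+2\sigma$.

Consider such a wire. If the positive end of a path is outside the wire, then by induction its $i$-th position holds its item $i$ for every $i$. If the negative end is outside, its $i$-th position holds its item $i-1$ for every $i$. Hence one path is in each state. So either every row $i$ holds $u_i,u_{i-1}'$, or every row $i$ holds $u_{i-1},u_i'$. For odd $i$, all these items are negative in the first case and positive in the second. ∎

*Proof of Theorem 4.1.* Set
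$$h=\lfloor p/2\rfloor,\quad Q=\lfloor n/p\rfloor,\quad D=\frac{4\lambda\sqrt Q}{\rho},\quad T=\left\lceil \frac{12D}{\kappa}\right\rceil,\quad E=\left\lfloor\frac{Q}{2T+12}\right\rfloor .$$
If $c$ is small enough, then $E\ge1$ and $v=hE=\Omega(\rho\sqrt{np}/\lambda)=\Omega(n^\beta)$. Given a formula, we can therefore choose a polynomially large $n$, pad the formula to $v$ variables, and build its board.

If $p$ is odd, add one position to every row and $Q$ items with a new label. Finally, append $n-pQ$ positions and as many items with distinct labels. All added positions accept every item. Identify the $p$ labels with the groups, and define $P$ as in Definition 3.1.

If the formula is satisfiable, Proposition 5.2(a) gives a ranking of utility $n$ with at most $\lceil k/p\rceil$ items of each label in its first $k$ positions. This is the Yes case.

Suppose the formula is far and $R$ is $\lambda$-fair. Define the *excess* of a label after $r$ rows to be its number of occurrences in these rows, minus $r$. The $p$ excesses sum to zero. Also, $N_{rp,\ell}(R)-r$ equals $\rho$ times the excess of label $\ell$. By Lemma 3.4(a), every excess is thus at most $D$.

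Let an epoch contain $\sigma'$ one-sided wires. They lie in different lanes, so $\sigma'$ different labels each gain at least $T$ in excess during the first half of the epoch. At the start of the epoch these labels had excess at most $D-T$. Summing all excesses at that time gives $0\le pD-\sigma'T$. Hence
$$\sigma'\le 3hD/T\le\kappa h/4.$$
Summing over epochs gives $\sigma\le\kappa v/4$. By Proposition 5.2(b), at least $\kappa v/4=\Omega(\rho\sqrt{np}/\lambda)$ positions are bad. ∎

**Remark 5.3 (An Unconditional Gap).** For any formula, average the two states of every wire, give each clause half of each of two of its ends, and complete the rows fractionally. This fractional ranking has utility $n$ and meets all quotas in expectation. Far formulas therefore give an integrality gap of $\Omega(\rho\sqrt{np}/\lambda)$ for the linear relaxation in [MV22], with no complexity assumption.

### 5.2 Proof of Theorem 4.2

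A *slack matrix* is a matrix $S\in[1,\infty)^{n\times p}$ such that $S_{k\ell}$ is nondecreasing in $k$. Define
$$\Lambda_S(X)=\sum_i\sum_{j\le n}X_{ij}\Big(\sum_\ell P_{i\ell}^2/S_{j\ell}^2\Big)^{1/2}.$$
Inequalities between $n\times p$ matrices are entrywise. The theorem follows from a general rounding result.

**Proposition 5.4.** *There is an absolute constant $C$ with the following property. Let $X$ be a fractional ranking, and let $S$ be a slack matrix with $S\ge\max\{g,\sqrt{gN(X)}\}$. Call a fractional ranking $Y$* admissible *if $N(Y)\le N(X)+CS$. In expected polynomial time, one can find an admissible ranking $R$ with*
$$\langle R,W\rangle\ge\langle X,W\rangle-O\Big(1+\max_{Y\text{ admissible}}\Lambda_S(Y)\Big).$$

Its main step is the half-integral case.

**Proposition 5.5.** *There is an absolute constant $C_1$ with the following property. Let $X$ be the average of two rankings, and let $S$ be a slack matrix. In expected polynomial time, one can find a ranking $R$ with*
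$$N(R)\le N(X)+C_1\big(S+\sqrt{gN(X)}+g\big),\qquad \langle R,W\rangle\ge\langle X,W\rangle-C_1\big(1+\Lambda_S(X)\big).$$

*Proof of Theorem 4.2 assuming Proposition 5.4.* Let $X$ maximize utility among the fractional rankings satisfying
$$N_{k\ell}(X)\le U_{k\ell}(1+4\varepsilon_k)\quad\text{for all }k,\ell.\tag{2}$$
(Irrational bounds and slacks can be rounded up slightly, which changes only constants.) By Lemma 3.4(a), $\langle X,W\rangle\ge\mathrm{OPT}_\lambda$. In both parts we choose $S_{k\ell}=O(\varepsilon_kU_{k\ell})$, so the output is $O(\lambda)$-fair by Lemma 3.4(b). It remains to bound $\Lambda_S(Y)$ for admissible $Y$.

(a) Take $S_{k\ell}=3\lambda\sqrt{U_{k\ell}}$. Proposition 5.4 applies because $N(X)\le5\lambda U$ and $g\le\lambda$. The hypothesis gives $\varepsilon_k\le\sqrt{n/k}$, so
$$N_{k\ell}(Y)=O\big(U_{k\ell}\sqrt{n/k}\big).$$
For $k/2<j\le k$ we have $U_{j\ell}\ge U_{k\ell}/2$. By Cauchy–Schwarz and $P_{i\ell}^2\le P_{i\ell}$, these positions contribute at most
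$$\Big(k\sum_\ell\frac{N_{k\ell}(Y)}{\lambda^2U_{k\ell}}\Big)^{1/2}=O\Big(\frac{\sqrt p\,(nk)^{1/4}}{\lambda}\Big)$$
to $\Lambda_S(Y)$. Summing over $k=\lfloor n/2^t\rfloor$, $t\ge0$, gives $O(\sqrt{np}/\lambda)$.

(b) Put $\nu_{k\ell}=\lambda+N_{k\ell}(X)$ and $S=\min\{\nu,\lambda\sqrt\nu\}$. Then $S\ge\sqrt{\lambda\nu}$, so Proposition 5.4 applies. Since $\nu_{k\ell}\le U_{k\ell}(1+5\varepsilon_k)$, we have $S_{k\ell}\le6\varepsilon_kU_{k\ell}$: use the first term of the minimum when $\varepsilon_k\ge1$, and the second otherwise.

For $M\in\{\lambda,2\lambda,4\lambda,\dots\}$, say that $(j,\ell)$ has *class* $M$ if $M\le\nu_{j\ell}<2M$. Fix $\ell$ and $M$. Admissibility at the last position of class $M$ gives
$$\sum_{j:\ (j,\ell)\text{ has class }M}\ \sum_iP_{i\ell}Y_{ij}=O(M).\tag{3}$$
Split the coordinates of each Euclidean norm in $\Lambda_S(Y)$ into two parts.

For classes $M\le\max\{\lambda^2,n/p\}$, bound the Euclidean norm by the sum of the coordinates. By (3), these classes contribute
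$$p\sum_MO\big(\max\{1,\sqrt M/\lambda\}\big)=O\big(p\log\lambda+\sqrt{np}/\lambda\big).$$

Any other nonempty class has $\lambda^2<M\le\lambda+n$, and hence $n/p<M\le2n$. There are $O(\log p)$ such classes, and on each of them $S^2\ge\lambda^2M$. By Cauchy–Schwarz and (3), together they contribute $O(\sqrt{np\log p}/\lambda)$. ∎

**Remark 5.6 (Dependence on the Noise).** Consider equal representation with $\rho$-reliable labels, and put $\lambda'=2\lambda/\rho$. Assume $p\lambda'^2\le n$. A solution of (2) also satisfies (2) with $\lambda'$ in place of $\lambda$ and the 0/1 label matrix in place of $P$. Round it as in part (a) with these replacements. Label counts increase by $O(\lambda'\sqrt U)$, so expected group counts increase by $O(\lambda\sqrt U)$. The loss is $O(\rho\sqrt{np}/\lambda)$, which matches Theorem 4.1.

**Notation.** For the rest of this section, add $m-n$ dummy positions, with $W_{ij}=0$ and $S_{j\ell}=\infty$ for $j>n$. Rankings become permutations, and fractional rankings become doubly stochastic matrices. Counts are still needed only for $k\le n$.

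*Proof of Proposition 5.4 assuming Proposition 5.5.* Write $X$ as a convex combination of at most $m^2$ permutations. Let $r_0$ be the least power of two with $r_0\ge m^2n$. Round the coefficients down to multiples of $1/r_0$, and give the freed weight to the permutation of largest utility. Utility does not decrease, and each count increases by at most 1.

We now halve the denominator repeatedly. Suppose the current matrix $Y$ has $2rY$ integral. View $2rY$ as a $2r$-regular bipartite multigraph, and split each vertex into $r$ copies of degree two. Keep the copies of each position consecutive. Copies inherit their entries of $W$ and $P$, and receive slack $\sqrt r\,S$.

The new graph is a union of two perfect matchings, in an instance with $rn$ real positions. Their average has counts $rN_{k\ell}(Y)$ at position $rk$, and its value of $\Lambda$ is $\sqrt r\,\Lambda_S(Y)$. Apply Proposition 5.5, merge the copies, and divide by $r$. We obtain a doubly stochastic $Y'$ with $rY'$ integral. Since $\log(2rnp)\le g(1+\log r)$,
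$$N(Y')\le N(Y)+\frac{C_1(1+\log r)}{\sqrt r}\big(S+\sqrt{gN(Y)}+g\big),$$
$$\langle Y',W\rangle\ge\langle Y,W\rangle-\frac{C_1}{\sqrt r}\big(1+\Lambda_S(Y)\big).$$

If $Y$ is admissible, then $S+\sqrt{gN(Y)}+g\le(2+\sqrt{1+C})S$. The sum of $(1+\log r)/\sqrt r$ over all powers of two is less than 10. Choose $C$ so that
$$1+10C_1\big(2+\sqrt{1+C}\big)\le C.$$
By induction, every matrix produced is admissible. The step $r=1$ produces a permutation, and the utility losses are bounded by a geometric series. ∎

#### 5.2.1 Proof of Proposition 5.5

We use two lemmas, proved in Section 5.2.2. A *chain* is a coordinatewise nondecreasing sequence $0=F(0)\le F(1)\le\dots\le F(m)$ of vectors in $\mathbb R^q$.

**Lemma 5.7.** *Let $q\ge32$, $x\in[0,1]^q$, and $u\in\mathbb R^q$. Let $\mathcal F$ be a family of chains with $\sum_{F\in\mathcal F}\|F(m)\|_2^2\le\sigma^2q$. In expected time polynomial in the input size and $\|u\|_1$, one can find $x'\in[0,1]^q$ with at least $q/2$ integral coordinates such that*
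$$|\langle x'-x,u\rangle|\le1\quad\text{and}\quad|\langle x'-x,F(k)\rangle|=O(\sigma)\ \text{ for all }F\in\mathcal F\text{ and all }k.$$

**Lemma 5.8.** *Suppose we are given $x\in[0,1]^q$, $u\in[-1,1]^q$, two linear orders on $[q]$, and a possibly empty family of disjoint sets on each of which $x$ sums to 1. In expected polynomial time, one can sample $\xi\in\{0,1\}^q$ such that:*

1. *$\xi$ sums to 1 on each given set, and $|\langle\xi-x,u\rangle|\le24$;*
2. *the sum of $\xi-x$ over any prefix of either order is $O(\log2q)$ in absolute value;*
3. *for each $z\in[-1,1]^q$ and $\tau\ge1$, with probability at least $1-e^{-\tau}$,*
$$\langle\xi-x,z\rangle\le O\Big(\sqrt{\tau\textstyle\sum_iz_i^2x_i(1-x_i)}+\tau\Big).$$

Let $a(i)$ and $b(i)$ be the positions of item $i$ in the two rankings. For $y\in[0,1]^m$, let $X^y$ assign weight $y_i$ to $(i,a(i))$ and weight $1-y_i$ to $(i,b(i))$. Thus $X$ corresponds to $y\equiv\frac12$.

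Let $\pi=b^{-1}\circ a$. Position $a(i)$ has load $1+y_i-y_{\pi(i)}$, so the surplus load of the first $k$ positions is
$$B_k(y)=\sum_{a(i)\le k}(y_i-y_{\pi(i)})=\sum_{a(i)\le k}y_i-\sum_{b(i)\le k}y_i .$$
Renumber the items so that each cycle of $\pi$ is listed consecutively, in cyclic order.

**Step 1: Cutting the Cycles.** Let $v_i\in\mathbb R^{2p}$ have coordinates $P_{i\ell}/S_{a(i)\ell}$ and $P_{i\ell}/S_{b(i)\ell}$ for $\ell\in[p]$. Lay intervals $J_1,\dots,J_m$ end to end, with rational lengths satisfying
$$\|v_i\|_2<|J_i|\le\|v_i\|_2+1/m.$$
Their union $J$ has length at most $2\Lambda_S(X)+1$. Let $K$ be the least power of two with $K\ge\max\{|J|,32\}$. Then $K=O(1+\Lambda_S(X))$. Since $\Lambda_S(X)\le n\sqrt p$, we also have $\log K=O(g)$.

We maintain a step function $f:J\to[0,1]$, and let $y_i$ be its average on $J_i$. Initially $f\equiv\frac12$, and $J$ is cut into $K$ equal *active* pieces. Round $t=0,1,\dots$ begins with $K2^{-t}$ active pieces of length at most $s=2^{-t}$. The function $f$ is constant on each of them and integral elsewhere.

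For an active piece $I$, let $\theta_i(I)=|I\cap J_i|/|J_i|$. Adding $\Delta_I$ to $f$ on each $I$ adds $\sum_I\Delta_I\theta_i(I)$ to $y_i$. Define $2p+2$ chains, with one coordinate per active piece:
$$F^a_\ell(k)_I=\sum_{a(i)\le k}\theta_i(I)\frac{P_{i\ell}}{S_{a(i)\ell}},\qquad F^b_\ell(k)_I=\sum_{b(i)\le k}\theta_i(I)\frac{P_{i\ell}}{S_{b(i)\ell}},$$
$$F^\pm(k)_I=s\sum_{a(i)\le k}\big(\theta_i(I)-\theta_{\pi(i)}(I)\big)_\pm .$$
Here $(\cdot)_\pm$ denote the positive and negative parts. The change in $B_k$ is $\langle\Delta,F^+(k)-F^-(k)\rangle/s$. The change in utility is $\langle\Delta,u\rangle$, where
$$u_I=\sum_i\theta_i(I)\big(W_{i,a(i)}-W_{i,b(i)}\big),\qquad\|u\|_1\le m.$$

Fix $I$. The final $I$-coordinates of the first $2p$ chains form the vector $\sum_i\theta_i(I)v_i$, whose norm is at most $|I|\le s$. Next, $\theta_i(I)$ is constant on all but at most two cycles of $\pi$. On each exceptional cycle it is unimodal with values in $[0,1]$, so its total rise and total fall around the cycle are each at most 1. Hence $F^\pm(m)_I\le2s$. It follows that Lemma 5.7 applies with $\sigma=3s$ to any set of at least 32 active pieces.

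While there are at least 64 active pieces, a round proceeds as follows.

1. Apply Lemma 5.7, and retire half of the active pieces, choosing ones on which $f$ is integral.
2. Do the same with the remaining active pieces.
3. Cut each piece that is still active into two equal parts.

This halves both the number and the length of the active pieces. When 32 pieces remain, round $f$ on each of them in a direction that does not decrease utility.

Each round, and the final rounding, changes every inner product with a chain by $O(s)$. The values of $s$ form a geometric sequence. So, for all $k$ and $\ell$,
$$\Big|\sum_{a(i)\le k}\big(y_i-\tfrac12\big)\frac{P_{i\ell}}{S_{a(i)\ell}}\Big|=O(1),$$
and the same holds for $b$. As $S_{k\ell}$ is nondecreasing in $k$, summation by parts gives $|N(X^y)-N(X)|=O(S)$.

Each round changes $B_k$ by $O(1)$ and loses at most 2 in utility. Thus $|B_k(y)|=O(g)$, and the loss so far is $O(\log K)$. The number of cut points is at most $K+\sum_tK2^{-t}/4<2K$.

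**Step 2: Rounding the Cut Items.** Now $f$ is 0/1-valued, so $y_i$ is fractional only if $J_i$ has a cut point in its interior. Apply Lemma 5.8 to these at most $2K$ coordinates, with the orders given by $a$ and $b$ and with $u_i=W_{i,a(i)}-W_{i,b(i)}$. Let $\xi\in\{0,1\}^m$ be the result. Then $|B_k(\xi)|=O(g)$, and the utility changes by $O(1)$.

The change in $N_{k\ell}$ is $\langle\xi-y,z\rangle$, where
$$z_i=P_{i\ell}\big(\mathbf 1[a(i)\le k]-\mathbf 1[b(i)\le k]\big),\qquad\sum_iz_i^2y_i(1-y_i)\le N_{k\ell}(X^y).$$
Take $\tau=g$ and a union bound over the $np$ counts. With probability at least $\frac12$,
$$N(X^\xi)\le N(X^y)+O\big(\sqrt{gN(X^y)}+g\big)\le N(X)+O\big(S+\sqrt{gN(X)}+g\big).$$
Repeat this step until the bound holds.

**Step 3: Filling Every Position.** In $X^\xi$, each position holds zero, one, or two items. If $\xi_i\ne\xi_{i+1}$, then $J_i\cup J_{i+1}$ has a cut point in its interior, so there are at most $4K$ such indices. A doubly occupied position corresponds to a step from 1 to 0 around a cycle of $\pi$. On each cycle, the number of such steps is at most the number of changes along its listing. So at most $4K$ positions are doubly occupied.

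List the doubly occupied positions as $j_1<j_2<\cdots$ and the equally many empty positions as $j_1'<j_2'<\cdots$. For every $e$, move one item from $j_e$ to $j_e'$. This gives a ranking and loses at most $4K$ in utility.

Because both lists are sorted, at most $|B_k(\xi)|=O(g)$ items enter the first $k$ positions. Each count therefore increases by $O(g)$. The total loss over the three steps is $O(K)$. ∎

#### 5.2.2 Proofs of Lemmas 5.7 and 5.8

**Theorem 5.9 ([LM15, Main Partial Coloring Lemma], rescaled to $[0,1]^q$).** *Let $x\in[0,1]^q$, let $v_j\in\mathbb R^q$, and let $c_j\ge0$ satisfy $\sum_je^{-c_j^2/16}\le q/16$. For small $\eta>0$, an algorithm with running time polynomial in the input size and $1/\eta$ finds, with probability at least $0.1$, a point $x'\in[0,1]^q$ such that $|\langle x'-x,v_j\rangle|\le c_j\|v_j\|_2$ for all $j$, and at least $q/2$ coordinates of $x'$ are within $\eta$ of $\{0,1\}$.*

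*Proof of Lemma 5.7.* Scale so that $\sigma=1$. Interpolate each chain $F$ linearly. Parametrize the resulting curve $G$ by its inner product with $F(m)$, which ranges over $[0,\|F(m)\|_2^2]$. For $z\le z'$ we have $0\le G(z')-G(z)\le F(m)$, and therefore
$$\|G(z')-G(z)\|_2^2\le\langle G(z')-G(z),F(m)\rangle=z'-z.$$

Let $H=\lceil\log_2q\rceil$. For $0\le e\le H$, a *level-$e$ interval* is an interval between consecutive multiples of $64\cdot2^{-e}$ that lies within the parameter range of a curve. Over all curves there are at most $2^eq/64$ of them.

Apply Theorem 5.9 to the increments over these intervals, with threshold $4\sqrt{2e}$ at level $e$, and to $u$ with threshold 0. Its condition holds because
$$1+\frac q{64}\sum_{e\ge0}2^e\exp(-2e)\le\frac q{16}.$$
Repeat the algorithm until it succeeds.

Any initial segment of a parameter range splits into level-0 intervals, at most one interval of each level $1,\dots,H$, and a remainder of length at most $64/q$. The level-0 intervals contribute no error. Using $\|x'-x\|_2\le\sqrt q$ for the remainder,
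$$|\langle x'-x,F(k)\rangle|\le\sum_{e\ge1}4\sqrt{2e}\cdot8\cdot2^{-e/2}+8=O(1).$$

Finally, take $\eta\le1/(q+\|u\|_1)$ and round the nearly integral coordinates. Since $\|F(k)\|_1\le q$, this changes each relevant inner product by at most 1. ∎

**Theorem 5.10 ([Ban19, Theorem 1.2], with slack $\frac14$).** *Consider an iterated rounding rule that freezes integral coordinates and, whenever $q'$ coordinates are fractional, holds at most $\frac34q'$ linear functions fixed. A randomized polynomial-time algorithm rounds any $x\in[0,1]^q$ to $\xi\in\{0,1\}^q$ while obeying this rule. For all $z\in[-1,1]^q$ and $t>0$,*
$$\Pr[\langle\xi-x,z\rangle\ge t]\le\exp\left(-\frac{t^2}{160\big(\sum_iz_i^2x_i(1-x_i)+t/3\big)}\right).$$

*Proof of Lemma 5.8.* Always hold the sums over the given sets fixed. A set that contains a fractional coordinate contains at least two, so this requires at most $q'/2$ functions.

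While $q'\ge24$, also hold the inner product with $u$ fixed, and proceed in stages. At the start of a stage, divide the fractional coordinates into consecutive blocks of 32 in each order, allowing a shorter last block. Hold all block sums fixed until the number of fractional coordinates has halved. The total number of functions is at most
$$q'/2+q'/8+3\le\tfrac34q'.$$

A prefix splits at most one block, so its sum changes by at most 32 per stage. There are $O(\log2q)$ stages. Once $q'<24$, each prefix sum and the inner product with $u$ change by at most 24. The third property follows from Theorem 5.10. ∎

## 6 Proofs of Additional Theoretical Results

### 6.1 Proof of Theorem 4.3

We use about $\log p$ boards in succession. The number of groups per item doubles from one board to the next. Each board then contributes more to the quotas than all earlier boards together, which lets us reuse the same groups.

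**Construction.** Let $h$ be the largest power of two with $2h\le p$. Set
$$K=\log_2(2h),\quad Q=\left\lfloor\frac n{2hK}\right\rfloor,\quad T=\left\lceil10\lambda\sqrt{Q/\kappa}\right\rceil,\quad E=\left\lfloor\frac Q{2T+12}\right\rfloor,\quad v=hE.$$
If $c$ is small enough, then $E\ge1$ and $Kv=\Omega(\sqrt{np\log p}/\lambda)$. In particular $v=n^{\Omega(1)}$, so we may pad the input formula to $v$ variables.

Concatenate $K$ copies of its board, numbered $s=0,\dots,K-1$. Each copy accepts only its own items.

Let $H_s$ be an $h\times h$ block-diagonal matrix whose blocks are Hadamard matrices of order $2^s$. Then $H_s^{\mathsf T}H_s=2^sI$. Use $2h$ groups, named $(t',\pm)$ for $t'\in[h]$, and leave any other groups empty. An item of board $s$ with label $(t,\omega)$ belongs to group $(t',\,\omega H_s[t',t])$ for each $t'$ with $H_s[t',t]\ne0$.

At every position in row $r$ of board $s$, give all groups the quota
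$$U=(2^s-1)Q+2^sr\le2^{s+1}Q.$$
Finally, append $n-2hKQ$ positions that accept every item and have quota $n$. Add as many items, and put them in an arbitrary group.

**Completeness.** A row of board $s$ that contains each label once adds exactly $2^s$ members to each of the $2h$ groups. So, for a satisfiable formula, Proposition 5.2(a) gives the Yes case.

**Soundness.** Let the formula be far, and let a $\lambda$-fair ranking have $L$ bad positions. We show that $L\ge\kappa Kv/4$.

Put $D_s=\lambda\sqrt{2^{s+1}Q}$. There is no noise, so up to the end of board $s$ no quota is exceeded by more than $D_s$. Since $Kh\le\lambda^2$ and $E\le\sqrt Q/\lambda$, we have $Kv\le D_0$. We may therefore assume $L\le D_0$.

Fix $t'$, and consider the prefix that ends after $r\le2TE$ rows of board $s$, where $r=0$ is allowed. Let $U=(2^s-1)Q+2^sr$. The disjoint groups $(t',+)$ and $(t',-)$ have at least $2U-L$ members in this prefix, for two reasons. Each earlier board holds all of its own items, except for one per bad position. Each wire position of board $s$ that is not bad holds an item of that board from its own lane.

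Each of the two groups has at most $U+D_s$ members in the prefix. So their counts differ by at most $2D_s+L\le3D_s$.

Now fix an epoch of board $s$. Let $z_t$ be the sum of the signs of the accepted items in lane $t$ during the first half of the epoch. Over this half, the difference between the counts of $(t',+)$ and $(t',-)$ changes by $(H_sz)_{t'}$, up to an error of at most $L$. Hence $\|H_sz\|_\infty\le7D_s$, and
$$\|z\|_2^2=2^{-s}\|H_sz\|_2^2\le98h\lambda^2Q .$$

A one-sided wire has $|z_t|=2T$. The epoch therefore has at most $98h\lambda^2Q/(4T^2)\le\kappa h/4$ one-sided wires. By Proposition 5.2(b), each of the $K$ boards has at least $\kappa v/4$ bad positions. ∎

## 7 Extension of Theorem 4.2 to Position-Monotone Utilities

In the hard instances, an item can lose its utility by moving to an earlier position. If this is excluded, the loss is much smaller.

**Theorem 7.1.** *If $W_{i1}\ge\dots\ge W_{in}$ for every item $i$, then Theorem 4.2 holds with loss $O(\log np)$ for arbitrary quotas.*

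*Proof.* Let $X$ be an optimal vertex of the linear program (2), in the original $m\times n$ variables. At most $n$ item constraints are tight, so $X$ has at most $n(p+2)$ nonzero entries. For each item in its support, add a variable for the weight with which that item is unranked.

Apply Lemma 5.8 to these entries and variables. Use one set per item, take $u$ from $W$, and let both orders be by position, with the unranked variables last. Each item receives at most one *tentative* position, and the utility changes by at most 24. For some integer $b=O(g)$ and all $k\le n$, the number of items with tentative position at most $k$ is within $b$ of $k$. Repeating as in Step 2 above, we may assume that each count increases by
$$O\big(\sqrt{gN(X)}+g\big)=O\big(\lambda\sqrt U\big).$$

If $b\ge n$, any ranking satisfies the theorem. Otherwise, sort the items by tentative position, with unranked items last. Move the first $b$ items to the end, and output the first $n$ items of the resulting list.

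Apart from the $b$ moved items, every item with a tentative position ends up at that position or earlier. So the loss is at most $b+24$. Among the first $k$ output items, all but $2b$ have tentative position at most $k$. The counts thus increase by at most a further $2b$, and Lemma 3.4(b) gives $O(\lambda)$-fairness. ∎

Zero loss remains $\mathbf{NP}$-hard in this setting. Replacing $W_{ij}$ by $(W_{ij}+n-j)/n$ in Theorem 4.1 makes the utilities monotone and preserves the order of rankings by utility.

## 8 Limitations and Conclusion

We have determined, up to constants, the utility that an efficient algorithm must give up at the tolerances of [MV22]. Within the ranges of Section 4, the answer is $\sqrt{np}/\lambda$ for proportional quotas and $\sqrt{np\log p}/\lambda$ for arbitrary quotas.

Some cases remain open. The second lower bound requires $p\log_2p\le\lambda^2$. We have no matching bounds for $p\gg n/\lambda^2$, and for large $p$ the guarantee (1) can be better than ours. The algorithms do not cover $\lambda<\Gamma$. For position-monotone utilities, we do not know whether the logarithmic loss is optimal. The results are worst-case and asymptotic, and we have not optimized the constants or evaluated the algorithms empirically.
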